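# Potential Heuristics with Few Slack Values: Polynomial-Time Synthesis in Any Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A potential heuristic estimates goal distance by adding the weights of the features that hold in a state. Consistent potential heuristics can be optimized efficiently in dimension two and under a treewidth bound, but testing consistency is coNP-complete in dimension three. We give a tractability condition that restricts neither dimension nor treewidth. The *slack* of a transition is its cost minus the drop in heuristic value. For fixed $r$ and any given conjunctive features, we match in polynomial time every target value reached by a goal-aware, consistent potential heuristic with at most $r$ slack values per operator. On undirected unit-cost tasks, this covers all such heuristics with integer values. On tasks with bounded costs, the same method matches all non-negative integer transition cost partitionings over given Cartesian abstractions.

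For monotone tasks with positive costs, which include STRIPS tasks with positive costs, the features need not be given. Suppose the perfect heuristic is a potential function with $m$ features (in STRIPS, conjunctions of negative literals) and has at most $r$ slack values per operator. Then, for fixed $r$, we find an optimal plan in time polynomial in the task size, $m$ and the plan's cost. In both results the exponent is linear in $r$, which is optimal under the randomized exponential time hypothesis.

## Introduction

Potential heuristics (Pommerening et al. 2015) turn the design of an admissible heuristic into an optimization problem. One chooses a set of state features and searches for weights that make their sum consistent and as large as possible. The difficulty is that there is one consistency constraint for each of exponentially many transitions.

Pommerening, Helmert, and Bonet (2017) compress these constraints into a small linear program when features mention at most two variables, and more generally when the context-dependency graphs have bounded treewidth. They prove that testing consistency is coNP-complete in dimension three. They also show that optimal potentials over abstract states are equivalent to optimal transition cost partitionings (Keller et al. 2016). Their paper closes with two problems: how to approach the optimal transition cost partitioning efficiently, and how to select good features or learn them during search.

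Later work has approached these problems from several sides. Corrêa and Pommerening (2019) measure how complex a potential heuristic must be in order to be perfect. Drexler, Seipp, and Speck (2021) compute transition cost partitionings greedily, and Fišer and Steinmetz (2024) compile selected conjunctions into new facts. Helmert et al. (2022) prove hardness results for synthesis in satisficing planning. We know of no general polynomial-time guarantee for transition cost partitioning beyond bounded treewidth and optimal *operator* cost partitioning (Katz and Domshlak 2010).

In this paper we bound a different quantity: the number of distinct values that the slack of an operator can take. In the coNP-hardness proof, the slack of one operator counts miscolored edges, so this number is unbounded. In contrast, an integer-valued consistent heuristic on an undirected unit-cost task has slack 0, 1 or 2 on every transition, however large its features are.

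We first show that, for given features, a semidefinite program matches all potential heuristics with a bounded number of slack values. In particular, if the perfect heuristic of an undirected unit-cost task is a potential function over the given features, its weights can be computed in polynomial time. We then turn to unknown features. For monotone tasks with positive costs and a bounded number of slack values, we give an optimal planner that is polynomial in the task size, the plan cost and the number of features of the perfect heuristic. Next we show that both exponents are optimal under standard hypotheses, and that linear programs can replace the semidefinite program for bounded dimension but not in general. Finally, we match all non-negative integer transition cost partitionings over Cartesian abstractions on tasks with bounded costs.

To *match* a class of heuristics means to reach every target value that one of its members reaches. The heuristic we return may lie outside the class, for example by having fractional values. Our hypotheses concern all states of a task, including unreachable ones.

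## Background

A SAS$^+$ planning task $\Pi$ has $n$ variables with explicitly listed finite domains, a set $\mathcal O$ of operators, an initial state $s_I$ and a goal. A *fact* is a variable–value pair. A *state* assigns a value to every variable, and $\mathcal S$ is the set of states. The goal is a partial assignment, and the states that extend it are *goal states*.

An operator $o$ has partial assignments $\mathit{pre}(o)$ and $\mathit{eff}(o)$ and a non-negative integer cost $\mathit{cost}(o)$. It is applicable in the set $\mathcal S_o$ of states that extend $\mathit{pre}(o)$. Applying it overwrites $s$ with $\mathit{eff}(o)$ and yields $s[o]$. We do not assume transition normal form.

The *perfect heuristic* $h^*(s)$ is the least cost of a path from $s$ to a goal state, and $s$ is *solvable* if this is finite. We write $\|\Pi\|$ for the encoding size of $\Pi$ and $C\ge1$ for an upper bound on its operator costs. A task is *undirected* if every transition has a reverse transition of equal cost.

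A *feature* is a Cartesian set of states, that is, a product of subsets of the variable domains. Conjunctions of facts are a special case. Given a list $\mathcal F$ of $m\geq1$ features and weights $w\in\mathbb R^{\mathcal F}$, the *potential heuristic* is
$$\varphi(s)=\sum_{f\in\mathcal F}w(f)\,[s\in f].$$
For conjunctive features, its *dimension* is the largest number of facts in a feature. The *slack* of $o$ in $s\in\mathcal S_o$ is
$$\sigma_o(s)=\mathit{cost}(o)+\varphi(s[o])-\varphi(s).$$
We call $\varphi$ *valid* if it is zero on all goal states (goal-aware) and all its slacks are non-negative (consistent). Valid heuristics satisfy $\varphi\le h^*$.

Quality is measured by an objective $c\cdot w$ with an integer vector $c$. Examples are $\varphi(s)$ for one state $s$, and $\sum_{s\in\mathcal S}\varphi(s)$.

## Potential Heuristics over Given Features

**Definition 1.** The *slack number* of a heuristic is the least $r\geq1$ such that every function $\sigma_o$ takes at most $r$ distinct values on $\mathcal S_o$.

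The values may be arbitrary reals, may differ between operators and need not be known.

Suppose every transition can be undone by a path of cost at most $\rho$. Consistency along that path gives $\varphi(s[o])-\varphi(s)\le\rho$, so all slacks lie in $[0,C+\rho]$.

**Proposition 1.** *If every transition can be undone at cost at most $\rho$, every valid integer-valued heuristic has slack number at most $C+\rho+1$. On undirected unit-cost tasks the bound is 3.*

### A Semidefinite Program

The *atoms* of an operator $o$ are the $2m+1$ functions $1$, $[s\in f]$ and $[s[o]\in f]$ on $\mathcal S_o$. Each is the indicator of a Cartesian set, and so is every product of atoms. We can therefore sum any such product over $\mathcal S_o$ by multiplying $n$ set sizes.

For $D\ge1$, let $z_o(s)$ be the vector of all $N=(2m+1)^D$ ordered products of $D$ atoms. Since 1 is an atom, shorter products are included. The program $P_D$ has as unknowns the weights $w$ and one symmetric matrix $X_o$ per operator:
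$$
\begin{aligned}
\varphi(s)&=0 &&\text{for all goal states } s,\\
\sigma_o(s)&=z_o(s)^{\top}X_o\,z_o(s) &&\text{for all } o\in\mathcal O,\ s\in\mathcal S_o,\\
X_o&\succeq0 &&\text{for all } o\in\mathcal O.
\end{aligned}
$$
A suitable $X_o$ exists exactly if $\sigma_o$ is a sum of squares of linear combinations of the entries of $z_o$. Every solution thus gives a valid heuristic.

The next lemma supplies such squares. It is the interpolation argument that Gouveia, Parrilo, and Thomas (2010) use for polytopes with few levels, which extends the treatment of cliques by the theta function of Lovász (1979).

**Lemma 1.** *Let $u\ge0$ be a linear combination of products of $e$ atoms that takes at most $r$ values on $\mathcal S_o$. Then $u$ is the square of a linear combination of products of at most $e(r-1)$ atoms.*

**Proof:** Choose a univariate polynomial $q$ of degree at most $r-1$ with $q(a)=\sqrt a$ for each value $a$ of $u$. Then $u=q(u)^2$. ∎

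The program also covers the earlier tractable cases. If the context-dependency graph of $o$ has treewidth $\tau$, bucket elimination writes a non-negative $\sigma_o$ as a sum of non-negative functions of at most $\tau+1$ variables. Each is a non-negative combination of conjunctions, and a conjunction equals its own square. If this holds for all operators and $\mathcal F$ contains all single facts, $P_{\tau+1}$ therefore admits every valid heuristic.

### Exact Solutions

Two obstacles remain. The program has exponentially many equations, and semidefinite programs can in general only be solved approximately. Rescaling an approximate solution does not restore consistency if some operators cost zero. We handle the first obstacle by counting and the second by Diophantine rounding, following Grötschel, Lovász, and Schrijver (1988).

**Lemma 2.** *Given $D$, an objective $c$ and integers $K\ge0$ and $R\ge1$, we can either compute a valid heuristic with $c\cdot w\ge K$, or correctly report that $P_D$ has no solution with $\|w\|_\infty\le R$ and $c\cdot w\ge K$. The time is polynomial in $\|\Pi\|$, $N$ and the encoding sizes of $c$, $K$ and $R$.*

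**Proof:** Suppose such a solution exists. The solution set of $P_D$ is convex and contains a point with $w=0$, so we may assume $c\cdot w=K$.

We first bound the matrices. Fix $o$, and choose $k\le N$ entries of $z_o$ that form a basis of the space spanned by all its entries. Choose states $t_1,\dots,t_k\in\mathcal S_o$ on which these entries form a nonsingular 0/1 matrix. By Cramer's rule, a function $u$ in this space has basis coefficients of absolute value at most $k!\max_i|u(t_i)|$. Write $\sigma_o=\sum_l u_l^2$ and express each $u_l$ in the basis. This gives a feasible $X_o$ with
$$\operatorname{tr}X_o\le k\,(k!)^2\sum_{i=1}^k\sigma_o(t_i)\le (N\cdot N!)^2(C+mR)=:R'.$$

Now consider
$$E(w,X)=(c\cdot w-K)^2+\sum_{s\text{ goal}}\varphi(s)^2+\sum_{o}\sum_{s\in\mathcal S_o}\bigl(\sigma_o(s)-z_o(s)^\top X_oz_o(s)\bigr)^2.$$
This is a convex quadratic polynomial. Its coefficients can be computed in polynomial time, because the sums over states reduce to sizes of Cartesian sets. By the preceding paragraph, its minimum is zero on the set
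$$\|w\|_\infty\le R,\qquad X_o\succeq0,\qquad\operatorname{tr}X_o\le R'.$$
This convex set has explicit inner and outer balls and a polynomial-time membership test. The ellipsoid method therefore finds a rational point of it with value within $\delta^2$ of the minimum, in time polynomial in the encoding size and $\log(1/\delta)$ (Grötschel, Lovász, and Schrijver 1988, Section 4.3). We use
$$L=m+\|c\|_1,\qquad Q=2^{m^2}(4L)^m,\qquad \delta=1/(4Q).$$

If the value found exceeds $\delta^2$, we report that no solution exists. Otherwise every squared term of $E$ is at most $\delta^2$. Validity and $c\cdot w\ge K$ are expressed by inequalities $a\cdot w\ge b$ with integer $a$ and $b$ and $\|a\|_1\le L$. Since $X_o\succeq0$, our point satisfies $a\cdot w\ge b-\delta$ for all of them.

Simultaneous Diophantine approximation (Lenstra, Lenstra, and Lovász 1982) finds in polynomial time an integer $1\le q\le Q$ and an integer vector $p$ with $\|qw-p\|_\infty\le1/(4L)$. For each of the inequalities,
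$$a\cdot p\ \ge\ q(b-\delta)-\tfrac14\ \ge\ qb-\tfrac12 .$$
Both $a\cdot p$ and $qb$ are integers, so $a\cdot p\ge qb$. We return the weights $p/q$. ∎

**Theorem 1.** *Given a task $\Pi$, $m$ Cartesian features, an objective $c$ and integers $r\ge1$ and $K\ge0$, we can do one of the following:*

- *compute a valid potential heuristic over these features with $c\cdot w\ge K$, or*
- *correctly report that no such heuristic has slack number at most $r$.*

*The time is $(\|\Pi\|+m)^{O(r)}$ times a polynomial in the encoding sizes of $c$ and $K$.*

**Proof:** Suppose $\varphi$ is valid, reaches $K$ and has slack number at most $r$. Consider all weight vectors that are valid, reach $K$, and give equal slack to two transitions of an operator whenever $\varphi$ does. They form a nonempty polyhedron, and all have slack number at most $r$.

The constraints of this polyhedron have integer entries of absolute value at most $B=\max\{2,\|c\|_\infty,C,K\}$. By Cramer's rule applied to a minimal face, it contains a point with $\|w\|_\infty\le m!\,B^m$. By Lemma 1, this point extends to a solution of $P_r$. Apply Lemma 2 with $D=r$ and $R=m!\,B^m$. ∎

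For the objective $\varphi(s)$ with solvable $s$, binary search over $0\le K\le C|\mathcal S|$ and Proposition 1 give the following result.

**Corollary 1.** *Fix $C$ and $\rho$, and consider tasks in which every transition can be undone at cost at most $\rho$. Given any features and a solvable state $s$, we can compute in polynomial time a valid potential heuristic whose value in $s$ is at least that of every valid integer-valued potential heuristic over these features.*

Now suppose $h^*$ is itself a potential heuristic over $\mathcal F$ with slack number at most $r$, and use the objective $\sum_s\varphi(s)$. The algorithm returns a heuristic exactly if $K\le\sum_sh^*(s)$, an integer that is at most $C|\mathcal S|^2$. For the largest such $K$, it returns some $\varphi\le h^*$ with the same sum as $h^*$. Hence $\varphi=h^*$.

**Corollary 2.** *If $h^*$ is a potential heuristic over $m$ given features and has slack number at most a given $r$, weights that represent it can be computed in time $(\|\Pi\|+m)^{O(r)}$. In particular, for every fixed $k$, the perfect heuristic of an undirected unit-cost task can be computed in polynomial time whenever it has dimension at most $k$.*

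These bounds hold even if optimal plans are exponentially long. With positive costs, repeatedly applying an operator of slack zero produces an optimal plan.

## Potential Heuristics over Unknown Features

Corollary 2 requires a short list of candidate features. For a class of tasks that includes STRIPS, we now learn the features while planning.

### Monotone Tasks

A task is *monotone* if each variable has a designated value $\top$ such that changing the variable to $\top$ never increases $h^*$. The designated values are part of the input. STRIPS tasks, whose preconditions and goals are positive, are monotone with $\top=\mathit{true}$.

In this section we identify a state with the set of its facts whose value is not $\top$. Subsets of states are again states, and $x\subseteq y$ implies $h^*(x)\le h^*(y)$. The sets
$$B_j=\{x: h^*(x)\le j\}$$
are therefore closed under taking subsets.

**Definition 2.** The perfect heuristic is *$m$-sparse* if there are a set $\mathcal F^*$ of at most $m$ states and weights $w^*(f)\in\mathbb R\cup\{\infty\}$ such that
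$$h^*(x)=\sum_{f\in\mathcal F^*,\ f\subseteq x}w^*(f)\qquad\text{for all states }x.$$

In STRIPS, these features are conjunctions of negative literals, of any length. Dead ends are allowed, and the slack number of $h^*$ counts only transitions between solvable states.

For example, $h^*$ is $m$-sparse if it is a sum of pattern databases with $m$ entries in total. To see this, regard each entry as the set of its non-$\top$ facts. After replacing infinite entries by zero, each table is a linear combination of the functions $[f\subseteq x]$ for its entries $f$. By monotonicity, every state containing an infinite entry is a dead end, so these entries can receive weight $\infty$.

**Theorem 2.** *There is an algorithm that, given a monotone task with positive costs and an integer $K\geq 1$, returns an optimal plan if $h^*(s_I)\le K$ and otherwise reports that $h^*(s_I)>K$. If $h^*$ is $m$-sparse and has slack number at most $r$, it runs in time $K^{O(1)}(\|\Pi\|+m)^{O(r)}$. It is not given $m$, $r$ or any features.*

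The algorithm maintains one approximation of $B_j$ per level $j$, as property directed reachability does (Bradley 2011; Suda 2014). It answers queries on one level from the levels below, an idea also used by Impagliazzo and Wigderson (2001). It finds features by intersecting counterexamples, as Schapire and Sellie (1996) do for sparse polynomials. Feldman and Shoham (2022) use exact learning to bound the number of SAT calls in invariant inference. Our setting offers neither a SAT oracle nor a teacher, and only values of $h^*$ up to the current level can be computed.

### The Algorithm

We maintain three kinds of data, all initially empty.

- **A set $T$ of states whose finite goal distances are known.** It defines $\varphi(x)=\sum_{t\in T,\,t\subseteq x}w(t)$, where $w$ is the unique solution of the triangular system $\varphi(t)=h^*(t)$ for $t\in T$. In this section, $\sigma_o$ is the slack of this $\varphi$.
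- **A set $A_o$ for each operator.** It contains slack values of $h^*$ that have been observed for $o$. They are non-negative, and $|A_o|\le r$.
- **A set $Y_j$ of states for each level $0\le j<K$.** For all distinct $y,y'\in Y_j$ the second of the following conditions holds, and for all $y\in Y_j$ the first:
$$\varphi(y)\le j<h^*(y),\qquad \varphi(y\cap y')=h^*(y\cap y')\le j.\tag{1}$$

Level $j$ *accepts* a state $x$ if $\varphi(x)\le j$ and, for all $y\in Y_j$,
$$y\not\subseteq x\quad\text{and}\quad\varphi(x\cap y)\le j.$$
Negative levels accept nothing. The sets $Y_j$ are needed because $\varphi$ can be much too small outside $B_j$, where we cannot determine the correct values.

**Checking consistency.** A state $x\in\mathcal S_o$ is *suspicious for $o$* if $\sigma_o(x)\notin A_o$.

**Lemma 3.** *The inclusion-minimal suspicious states for $o$ can be listed with $(\|\Pi\|+|T|)^{O(r)}$ arithmetic operations. Within the same bound we can find a goal state with $\varphi\neq0$ if there is one.*

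**Proof:** The states in $\mathcal S_o$ have the form $p\cup z$, where $p$ is the set of non-$\top$ facts of $\mathit{pre}(o)$ and $z$ ranges over the assignments to the other variables. As functions of $z$, both $[t\subseteq p\cup z]$ and $[t\subseteq(p\cup z)[o]]$ are zero or of the form $[u\subseteq z]$. The same holds for products of such functions. We can thus expand
$$\prod_{a\in A_o}\bigl(\sigma_o(p\cup z)-a\bigr)=\sum_u\gamma_u[u\subseteq z]$$
into at most $(2|T|+1)^r$ terms with distinct $u$ and $\gamma_u\ne0$.

The product is nonzero exactly in the suspicious states. The sum is nonzero at each minimal $u$, and zero at each $z$ that contains no $u$. So the minimal sets $u$ give exactly the minimal suspicious states. For the goal, expand $\varphi$ in the same way. ∎

Level $j$ is *safe* if both of the following hold:

- $\varphi$ is zero on all goal states.
- For every operator $o$ and every minimal suspicious state $x$ for $o$, level $j-\mathit{cost}(o)$ does not accept $x[o]$.

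**Lemma 4.** *If levels $0,\dots,j$ are safe, every $x\in B_j$ satisfies $\varphi(x)\le h^*(x)$ and is accepted by level $j$.*

**Proof:** We use induction on $j$. The inequality holds for goal states. For any other $x\in B_j$, let $o$ start an optimal plan from $x$, and let $i=h^*(x[o])<j$.

Suppose $x$ is suspicious for $o$, and take a minimal suspicious $x'\subseteq x$. Then $x'[o]\subseteq x[o]$, so $x'[o]\in B_i$. By induction, level $i$ accepts $x'[o]$. This contradicts the safety of level $i+\mathit{cost}(o)\le j$.

Hence $\sigma_o(x)\in A_o$, so $\sigma_o(x)\ge0$. By induction,
$$\varphi(x)\le\mathit{cost}(o)+\varphi(x[o])\le h^*(x).$$
This inequality also applies to all subsets of $x$, because they lie in $B_j$. By (1), none of them belongs to $Y_j$. So level $j$ accepts $x$. ∎

**Queries.** The current data can have two kinds of defect. A *value defect* on level $j$ is a state $x\in B_j$ with $\varphi(x)\ne h^*(x)$. An *acceptance defect* on level $j$ is a state $x\notin B_j$ that level $j$ accepts.

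**Lemma 5.** *Let $j\le K$, and let all levels below $j$ be safe. For any state $x$, we can either find an acceptance defect on a level below $j$, or determine $\min\{h^*(x),j+1\}$ together with an optimal plan from $x$ if $x\in B_j$. The time is polynomial in $\|\Pi\|$, $K$ and the size of the current data.*

**Proof:** For $i=0,\dots,j$ we test whether $x\in B_i$, stopping at the first success. Start from the pair $(x,i)$. While the current pair $(x',i')$ does not contain a goal state, look for an applicable operator $o$ such that level $i'-\mathit{cost}(o)$ accepts $x'[o]$. If there is one, move to $(x'[o],\,i'-\mathit{cost}(o))$.

Costs are positive, so there are at most $i$ moves. Reaching a goal state gives a plan of cost at most $i$. If no move is possible, Lemma 4 implies $x'\notin B_{i'}$. Before the first move, this shows $x\notin B_i$. After a move, $x'$ is an acceptance defect on level $i'<j$. ∎

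We call this procedure a *query with bound $j$*.

**Repairs.** A defect on level $j$ is only repaired when all lower levels are safe. The repair uses queries with bound $j$. If one of them returns a defect on a lower level, we abandon the repair without changing any data and repair that defect instead.

To repair a *value defect* $x$:

1. Query all sets $x\cap t$ and $t\cap t'$, for $t,t'\in T$, that are proper subsets of $x$. They all lie in $B_j$.
2. If one of them is a value defect, replace $x$ by it and return to step 1.
3. Otherwise add $x$ to $T$, recompute $\varphi$, and empty all sets $Y_i$.

To repair an *acceptance defect* $x$:

1. Query $x\cap y$ for all $y\in Y_j$.
2. If some $x\cap y$ lies outside $B_j$, obtain $Y'$ from $Y_j$ by replacing one such $y$ with $x\cap y$. Otherwise let $Y'=Y_j\cup\{x\}$.
3. Query all intersections of two distinct members of $Y'$. In both cases they lie in $B_j$, by (1) and step 2.
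4. If one of them is a value defect, repair that defect instead. Otherwise set $Y_j=Y'$.

Because level $j$ accepts $x$, the new member of $Y'$ has $\varphi$-value at most $j$. So (1) is preserved. Acceptance also gives $y\not\subseteq x$ for all $y\in Y_j$. Every update therefore adds a member to $Y_j$ or strictly shrinks one.

**Main loop.** Each round tests the levels $0,\dots,K-1$ for safety, using Lemma 3. If all are safe, we query $s_I$ with bound $K$. We stop if the query gives an answer, and otherwise repair the defect it returns.

If some level is unsafe, let $j$ be the lowest one. A goal state with $\varphi\ne0$ is a value defect on level 0, which we repair. If there is none, some $x$ is suspicious for an operator $o$, and level $j-\mathit{cost}(o)$ accepts $x[o]$. We query $x$ and $x[o]$ with bound $j$. If a query returns a defect, we repair it. Otherwise there are three cases.

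1. If $x[o]\notin B_{j-\mathit{cost}(o)}$, it is an acceptance defect, which we repair.
2. Otherwise both states lie in $B_j$. If one is a value defect, we repair it.
3. Otherwise $\sigma_o(x)$ is a slack value of $h^*$ that is missing from $A_o$, and we add it.

By Lemma 5, the algorithm only stops with a correct answer. Within a round, a repair switches from an acceptance defect to a value defect at most once per level, and every other change of defect lowers the level or shrinks the state. So each round makes polynomially many queries, and each round but the last ends with an update of $T$, some $Y_j$ or some $A_o$.

### Number of Updates

The states in $T$ need not be features of $h^*$. We bound their number by linear algebra.

**Lemma 6.** *At all times, $|T|\le(n+1)m$ and $|Y_j|\le m+|T|$.*

**Proof:** Let $\psi$ be the sum in Definition 2 restricted to the features of finite weight. It agrees with $h^*$ on solvable states. Let $v(x)$ be the vector of the values $[f\subseteq x]$ for these features.

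Consider a state $x$ that is about to be added to $T$, and let $U$ consist of the members of $T$ with the same cardinality as $x$. We claim that $v(x)$ is not in the span of $\{v(t):t\in U\}$. Suppose that $v(x)=\sum_{t\in U}\mu_tv(t)$. Since $[f\subseteq x\cap z]=[f\subseteq x][f\subseteq z]$, every state $z$ satisfies
$$\psi(x\cap z)=\sum_{t\in U}\mu_t\,\psi(t\cap z).\tag{2}$$

Let $W=\{t'\in T:t'\subseteq x\}$. Ordered by cardinality, the inclusion matrix of $W$ is triangular with unit diagonal. So there are numbers $\lambda_{t'}$ with
$$\sum_{t'\in W}\lambda_{t'}[u\subseteq t']=[u\subseteq x]$$
for all $u\in W$. For $u\in T\setminus W$, both sides are zero. Multiplying by $w(u)[u\subseteq z]$ and summing over $u\in T$ gives
$$\varphi(x\cap z)=\sum_{t'\in W}\lambda_{t'}\,\varphi(t'\cap z).\tag{3}$$

As a value defect, $x$ is not in $T$. For $t\in U$ and $t'\in W$, the sets $t'$, $t\cap t'$ and $t\cap x$ are therefore proper subsets of $x$. The repair has verified that $\varphi=h^*=\psi$ on all of them. Using (3), (2), (3) and (2) in turn,
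$$
\varphi(x)=\sum_{t'}\lambda_{t'}\psi(t')
=\sum_{t}\mu_t\sum_{t'}\lambda_{t'}\psi(t\cap t')
=\sum_t\mu_t\,\psi(t\cap x)=\psi(x).
$$
This contradicts $\varphi(x)\ne h^*(x)$ and proves the claim. Hence $T$ has at most $m$ members of each cardinality $0,\dots,n$.

Now consider $Y_j$. Each unsolvable member contains a feature of infinite weight. No two members contain the same such feature, because their intersection is solvable by (1).

On the solvable members, (1) shows that the matrix with entries $(\psi-\varphi)(y\cap y')$ is diagonal with nonzero diagonal. It is also a sum of matrices of rank at most one, with one for each finite-weight feature and one for each member of $T$. Adding the bounds for the two kinds of member gives $|Y_j|\le m+|T|$. ∎

**Proof of Theorem 2:** The sets $A_o$ are updated at most $r|\mathcal O|$ times, and $T$ at most $(n+1)m$ times. While $T$ is unchanged, each $Y_j$ receives at most $m+|T|$ members, and each member shrinks at most $n$ times. There are thus $O(r|\mathcal O|+Kn^3m^2)$ rounds.

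The weights are integers of absolute value at most $2^{|T|}K$, and the members of $A_o$ are integers of at most $K$. So all numbers have polynomial length. Lemmas 3 and 5 bound the time per round. ∎

For a solvable task we can try $K=1,2,\dots$, so no cost bound has to be known. In a delete-free STRIPS task, $x[o]\subseteq x$, so the slack of $h^*$ lies between 0 and $\mathit{cost}(o)$. Optimal plans also have at most $n$ steps.

**Corollary 3.** *Unit-cost delete-free STRIPS tasks can be solved optimally in time polynomial in $\|\Pi\|$ and the least $m$ for which $h^*$ is $m$-sparse. Solvable undirected unit-cost monotone tasks can be solved optimally in time polynomial in $\|\Pi\|$, this $m$ and $h^*(s_I)$.*

## Limits of Tractability

Our lower bounds use one construction. For a graph $G$ with vertices $1,\dots,\nu$, introduce a binary variable for each vertex. For each edge, introduce a variable whose value is one of the two endpoints. Let $g_v$ be the conjunction stating that the variable of $v$ is 1 and all edges at $v$ have value $v$. The sets $\{v: g_v\text{ holds in }s\}$ are exactly the independent sets of $G$.

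### Intractability

The exponential time hypothesis (ETH) states that 3-SAT has no algorithm that is subexponential in the number of variables. Its randomized version also excludes randomized algorithms. Under ETH, the existence of an independent set of size $k$ cannot be decided in time $F(k)\nu^{o(k)}$ for any computable $F$ (Chen et al. 2006). The same reduction excludes randomized algorithms under randomized ETH.

**Theorem 3.** *Let $F$ be any computable function.*

*(a) Under ETH, the problem of Theorem 1 cannot be solved in time $F(r)L^{o(r)}$ on inputs of size $L$. This holds even if $h^*$ is a potential heuristic over the given features.*

*(b) Under randomized ETH, the running time in Theorem 2 cannot be improved to $F(r)(\|\Pi\|+m+K)^{o(r)}$.*

**Proof:** Let $2\le k\le\nu$.

(a) Add a position variable with values $0,\dots,\nu+1$, initial value 0 and goal value $\nu+1$. At position 0, operators of cost 0 change any other variable or advance to position 1. At position $1\le v\le\nu$, one operator advances at cost 1. Another advances at cost 0 and requires $g_v$.

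Let $k^*$ be the size of a largest independent set. Then $h^*$ equals $\nu-k^*$ at position 0 and $\sum_{u\ge v}(1-[g_u])$ at position $v\geq1$. It is a potential heuristic over $O(\nu^2)$ known features, namely the positions and their conjunctions with each $g_u$. Its slacks lie in $\{0,\dots,k^*\}$.

Run the algorithm with $r=k$, objective $\varphi(s_I)$ and $K=\nu-k+1$. If $k^*<k$, it must return a heuristic, because $h^*$ qualifies. If $k^*\ge k$, no valid heuristic reaches $K$. This decides whether $k^*\ge k$.

(b) First assume that $G$ has at most one independent set of size $k$, and hence none that is larger. Give each of the $\ell$ graph variables an additional value $\top$. A position variable leads through three phases.

1. Each graph variable in turn is set to any value other than $\top$, at cost 1.
2. Each vertex $v$ in turn is passed at cost 2, or at cost 1 with precondition $g_v$. At the start of this phase, one further operator skips the whole phase at cost $2\nu-k+1$.
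3. Each graph variable in turn is passed at cost 2, or at cost 1 if its value is $\top$.

The final position is the goal and serves as $\top$ for the position variable.

Let $g$ be the conjunction of the $g_v$ over the independent set of size $k$, or false if there is none. From its start, phase 2 has optimal cost $2\nu-k+1-[g]$. During phase 1, the saving of 1 is available exactly if the set exists and the variables set so far agree with $g$. Elsewhere, $h^*$ is the sum of the cheapest costs of the remaining steps. Thus $h^*$ is $\nu^{O(1)}$-sparse, and its slacks lie in $\{0,\dots,k\}$.

The task is monotone. Changing a graph variable to $\top$ has no effect if phase 1 will still overwrite it, and cannot hurt during phase 3. Otherwise it saves 1 in phase 3 and falsifies at most one $g_v$. A plan of cost at most $K=3\ell+2\nu-k$ exists exactly if the independent set does.

We remove the uniqueness assumption by isolation, in the style of Valiant and Vazirani (1986). We may assume that the vertices are partitioned into $k$ cliques: take $k$ copies of the vertex set, make each a clique, and join equal or adjacent vertices in different copies. For each clique, choose $i$ uniformly from $\{1,\dots,\lceil\log_2\nu\rceil+1\}$ and keep each of its vertices with probability $2^{-i}$.

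Process the cliques in order. If a solution remains, then with probability $\Omega(1/\log\nu)$ we keep exactly one of the current clique's vertices that occur in a remaining solution. So $O(\log\nu)^k$ trials produce a unique solution with constant probability, and this number is at most $\nu$ times a function of $k$. In each trial we stop the planner at its time bound and accept only if it returns a plan of cost at most $K$. Such a plan always exhibits an independent set of size $k$. ∎

### Linear Constraints

Earlier descriptions of potential heuristics are linear programs. For bounded dimension, a linear program also suffices here. We adapt the decision tree construction of Midrijanis (2004). It uses the theorem of Nisan and Szegedy (1994) that a Boolean function of real degree $t$ has at most $2t^2$ sensitive bits at any input.

**Theorem 4.** *For conjunctive features of size at most $k$, we can construct in time $\|\Pi\|^{O(k^3r^2)}$ linear constraints whose solutions, projected to the weights, are all valid and include every valid heuristic with slack number at most $r$.*

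**Proof:** Fix a reference value for each variable. Every function on $\mathcal S_o$ has a unique expansion into conjunctions of non-reference facts over the variables outside $\mathit{pre}(o)$. For $\sigma_o$, these conjunctions have size at most $k$.

Suppose $\sigma_o$ takes at most $r$ values. Build a decision tree for it as follows. While the function restricted by the answers so far is not constant, query all variables of a largest term in its expansion.

Let $V_1,\dots,V_b$ be the disjoint sets queried on a state $s$. Fixing the variables outside $V_i$ as in $s$ preserves the coefficient of the $i$-th chosen term, because that term was largest. So some change of $s$ within $V_i$ changes the slack.

Let $b$ bits select which of these changes to make. The slack has degree at most $k$ in these bits. By interpolation, the indicator that it differs from $\sigma_o(s)$ has degree at most $k(r-1)$. All $b$ bits are sensitive at zero, so $b\le2k^2r^2$. The tree has depth at most $2k^3r^2$.

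If $\sigma_o\geq0$, the leaves express it as a non-negative combination of conjunctions of size at most $2k^3r^2$. We require such a representation for every operator, and we require $\varphi$ to vanish on goal states. Comparing coefficients in the unique expansions turns both requirements into linear constraints of the stated size. ∎

For unbounded dimension, we use a result of Balodis et al. (2021, Corollary 3). There is an infinite family of graphs in which covering the disjoint pairs of a clique and an independent set, using rectangles that contain only disjoint pairs, takes $2^{\tilde\Omega(\log^2\nu)}$ rectangles.

Take such a graph and add a binary variable $M$ with goal value 1. The only operators switch $M$ in either direction at cost 1. Use the $m=\nu$ features $g_v\wedge(M=0)$. Weights are valid exactly if $|w(I)|\le1$ for all independent sets $I$, where $w(I)=\sum_{v\in I}w_v$. In particular, indicator vectors of cliques are valid.

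We now apply the argument of Yannakakis (1991). Consider a linear system with $t$ inequalities, possibly with equations and auxiliary variables, that admits all clique vectors and only valid weights. By Farkas' lemma, on its solutions $1-w(I)$ is a non-negative combination of the constant 1 and the residuals of the $t$ inequalities. The coefficients depend only on $I$.

Fix one solution for each clique $Q$. The matrix $1-|Q\cap I|$ is then a sum of $t+1$ non-negative matrices of rank at most one. Their supports form a rectangle cover of the disjoint pairs.

**Theorem 5.** *For infinitely many $m$, there is an undirected unit-cost task of size $m^{O(1)}$ with $m$ conjunctive features and the following property. Every linear system whose projection to the weights contains only valid heuristics, and contains all integer-valued ones, has $2^{\tilde\Omega(\log^2m)}$ inequalities.*

On these tasks, the program $P_2$ has this containment property with matrices of order $O(m^2)$.

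## Relation to Cost Partitioning

A *Cartesian abstraction* $\alpha$ partitions $\mathcal S$ into Cartesian sets, and $\alpha(s)$ denotes the set that contains $s$. Projections and domain abstractions are special cases. A *transition cost partitioning* for $\alpha_1,\dots,\alpha_k$ assigns costs $\mathit{cost}_i(s,o)$ with $\sum_i\mathit{cost}_i(s,o)\le\mathit{cost}(o)$ to each transition.

Each transition induces an edge of cost $\mathit{cost}_i(s,o)$ from $\alpha_i(s)$ to $\alpha_i(s[o])$. Let $h_i$ be the resulting distance to an abstract state that contains a goal state. The value of the partitioning in $s$ is $\sum_ih_i(\alpha_i(s))$.

In a directed task, this sum can rise sharply along a transition, so its slack number can be large. However, its slack splits into a part with few values and a part that is a sum of squares already.

**Theorem 6.** *Consider any task with costs at most $C$, Cartesian abstractions with $m$ abstract states in total, a state $s$ and an integer $K\ge1$. Suppose some transition cost partitioning with non-negative integer costs has value at least $K$ in $s$. Then a valid potential heuristic over the abstract states with $\varphi(s)\ge K$ can be computed in time $(\|\Pi\|+m)^{O(C)}$ times a polynomial in $\log K$.*

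**Proof:** Give each abstract state $a$ of $\alpha_i$ the weight $w_i(a)=\min\{h_i(a),K\}$. The resulting heuristic is zero on goal states and at least $K$ in $s$. For an operator $o$ and $t\in\mathcal S_o$, let
$$\Delta_i(t)=w_i(\alpha_i(t))-w_i(\alpha_i(t[o])).$$
This is an integer, and $\max\{\Delta_i(t),0\}\le\mathit{cost}_i(t,o)$. We have
$$\sigma_o=\Bigl(\mathit{cost}(o)-\sum_i\max\{\Delta_i,0\}\Bigr)+\sum_i\max\{-\Delta_i,0\}.$$

Each $\Delta_i(t)$ depends only on $\alpha_i(t)$ and $\alpha_i(t[o])$. Both parts are therefore linear combinations of products of two atoms. The first takes values in $\{0,\dots,C\}$, so Lemma 1 applies with $e=2$ and $r=C+1$. The second has non-negative coefficients, and each product of atoms is its own square.

The weights thus extend to a solution of $P_{2C}$. Apply Lemma 2 with $R=K$. ∎

On unit-cost tasks, this gives a polynomial-time guarantee with no assumption on reversibility, dead ends or the overlap between abstractions. It covers every way of assigning each individual transition to one abstraction. In particular, it covers saturated transition cost partitioning with non-negative costs for all orders of the abstractions.

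## Conclusion

The number of slack values per operator is a tractability parameter for potential heuristics that is independent of dimension and treewidth. For given features, all valid heuristics with bounded slack number can be matched in polynomial time. The same holds for non-negative integer transition cost partitionings over Cartesian abstractions when operator costs are bounded. In monotone tasks with positive costs, a sparse perfect heuristic with bounded slack number makes optimal planning polynomial in the task size, the sparsity and the plan cost, even if its features are unknown.

These are worst-case results with large polynomials, and we have not evaluated the algorithms experimentally. One open question is whether features can also be learned in undirected tasks that are not monotone. Another is which invariants allow the hypotheses to be restricted to reachable states.

## References

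Balodis, K.; Ben-David, S.; Göös, M.; Jain, S.; and Kothari, R. 2021. Unambiguous DNFs and Alon–Saks–Seymour. In *Proc. FOCS 2021*. arXiv:2102.08348.

Bradley, A. R. 2011. SAT-based model checking without unrolling. In *Proc. VMCAI 2011*.

Chen, J.; Huang, X.; Kanj, I. A.; and Xia, G. 2006. Strong computational lower bounds via parameterized complexity. *Journal of Computer and System Sciences* 72(8).

Corrêa, A. B., and Pommerening, F. 2019. An empirical study of perfect potential heuristics. In *Proc. ICAPS 2019*.

Drexler, D.; Seipp, J.; and Speck, D. 2021. Subset-saturated transition cost partitioning. In *Proc. ICAPS 2021*.

Feldman, Y. M. Y., and Shoham, S. 2022. Invariant inference with provable complexity from the monotone theory. In *Proc. SAS 2022*. arXiv:2208.07451.

Fišer, D., and Steinmetz, M. 2024. Towards feasible higher-dimensional potential heuristics. In *Proc. ICAPS 2024*.

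Gouveia, J.; Parrilo, P. A.; and Thomas, R. R. 2010. Theta bodies for polynomial ideals. *SIAM Journal on Optimization* 20(4).

Grötschel, M.; Lovász, L.; and Schrijver, A. 1988. *Geometric Algorithms and Combinatorial Optimization*. Springer.

Helmert, M.; Sievers, S.; Rovner, A.; and Corrêa, A. B. 2022. On the complexity of heuristic synthesis for satisficing classical planning: Potential heuristics and beyond. In *Proc. ICAPS 2022*.

Impagliazzo, R., and Wigderson, A. 2001. Randomness vs time: Derandomization under a uniform assumption. *Journal of Computer and System Sciences* 63(4).

Katz, M., and Domshlak, C. 2010. Optimal admissible composition of abstraction heuristics. *Artificial Intelligence* 174(12–13).

Keller, T.; Pommerening, F.; Seipp, J.; Geißer, F.; and Mattmüller, R. 2016. State-dependent cost partitionings for Cartesian abstractions in classical planning. In *Proc. IJCAI 2016*.

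Lenstra, A. K.; Lenstra, H. W.; and Lovász, L. 1982. Factoring polynomials with rational coefficients. *Mathematische Annalen* 261.

Lovász, L. 1979. On the Shannon capacity of a graph. *IEEE Transactions on Information Theory* 25(1).

Midrijanis, G. 2004. Exact quantum query complexity for total Boolean functions. arXiv:quant-ph/0403168.

Nisan, N., and Szegedy, M. 1994. On the degree of Boolean functions as real polynomials. *Computational Complexity* 4.

Pommerening, F.; Helmert, M.; and Bonet, B. 2017. Higher-dimensional potential heuristics for optimal classical planning. In *Proc. AAAI 2017*. arXiv:1909.12142.

Pommerening, F.; Helmert, M.; Röger, G.; and Seipp, J. 2015. From non-negative to general operator cost partitioning. In *Proc. AAAI 2015*.

Schapire, R. E., and Sellie, L. M. 1996. Learning sparse multivariate polynomials over a field with queries and counterexamples. *Journal of Computer and System Sciences* 52(2).

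Suda, M. 2014. Property directed reachability for automated planning. *Journal of Artificial Intelligence Research* 50.

Valiant, L. G., and Vazirani, V. V. 1986. NP is as easy as detecting unique solutions. *Theoretical Computer Science* 47.

Yannakakis, M. 1991. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences* 43(3).
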